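# What Sorting Buys Beyond ℓ₂: Worst-Case Limits of DiskANN Graphs in Other Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gollapudi et al. (2025) showed that sorting candidates before pruning lowers the worst-case approximation ratio of beam search on slow-preprocessing DiskANN graphs from $\frac{\alpha+1}{\alpha-1}$ to $\frac{\alpha}{\alpha-1}$ in Euclidean space. They asked what can be gained in other metrics. Write the ratio as $\frac{\alpha+1-g}{\alpha-1}$, so that the Euclidean gain is $g=1$. We prove the following.

- For each fixed $\alpha>1$, every real normed space of dimension at least $d_0(\alpha)$ has $g\le1$, with equality *only* for inner product spaces. We determine the shortfall $1-g$ up to factors depending on $\alpha$.
- In $\ell_p^d$ with $d\ge2$ and $1<p<\infty$, the gain is $\Theta\big(\ln(2\min\{\alpha,p^*\})/p^*\big)$, where $p^*=\max\{p,\frac p{p-1}\}$ and the constants are absolute.
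- The gain is zero for $\ell_1^d$ and $\ell_\infty^d$ with $d\ge 2$, for Hamming and Jaccard distance over an unbounded universe, and for angular distance.

## 1. Introduction

Nearest-neighbor search asks us to index a finite subset $P$ of a metric space $(X,D)$ so that the points closest to a query $q\in X$ can be found quickly. Let $a_j$ be the true $j$th nearest neighbor and $b_j$ the $j$th point returned. The answer has approximation ratio $\rho$ if $D(b_j,q)\le\rho D(a_j,q)$ for every $j$.

DiskANN (Subramanya et al., 2019) runs beam search on a graph built by a pruning rule with parameter $\alpha>1$. For its slow-preprocessing variant, Indyk & Xu (2023) proved that greedy search has ratio $\frac{\alpha+1}{\alpha-1}$ in every metric. Gollapudi et al. (2025) extended this to beam search. They also observed that the graph is *sorted* $\alpha$-reachable, and used a semidefinite program to deduce the ratio $\frac\alpha{\alpha-1}$ in Euclidean space. Later analyses of re-pruning (Zhang et al., 2026) and of adaptive stopping (Agrawal & Shiragur, 2026) treat the same two cases, general and Euclidean. The spaces in between are the subject of the closing problem of Gollapudi et al., which we divide into three questions.

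> 1. Can another norm match or beat the ratio $\frac{\alpha}{\alpha-1}$?

> 2. How much does sorting help in $\ell_p$?

> 3. Does it help for other common distances, such as Hamming and Jaccard?

**Our Contributions** Let $\rho_X(\alpha)$ be the worst ratio of beam search at termination, over all datasets and queries in $X$, sorted $\alpha$-reachable graphs, start nodes and beam widths. Define the *gain*

$$g_X(\alpha)=\alpha+1-(\alpha-1)\rho_X(\alpha).$$

Without sorting, a collinear example forces the ratio $\frac{\alpha+1}{\alpha-1}$ in every norm (Gollapudi et al., 2025, Appendix A.6). For norms, $g_X$ therefore measures exactly what sorting contributes.

For a three-dimensional normed space $E$, let $\eta(E)$ be the least $\eta$ such that some Euclidean norm satisfies $|z|\le\|z\|\le e^\eta|z|$ on $E$. This is the logarithm of the Banach–Mazur distance from $E$ to $\ell_2^3$. Let $\eta(X)$ be the supremum over three-dimensional subspaces of $X$. By the parallelogram law, $\eta(X)=0$ exactly when $X$ is an inner product space.

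> **Theorem 1.1** (Euclidean rigidity). *For every $\alpha>1$ there are $d_0,c,C>0$, depending only on $\alpha$, such that every real normed space $X$ of dimension at least $d_0$ satisfies*
> $$c\,\eta(X)\ \le\ \rho_X(\alpha)-\frac{\alpha}{\alpha-1}\ \le\ C\,\eta(X).$$

So in high dimension no norm improves on the Euclidean guarantee, and no other norm attains it. For $\ell_p$ we determine the order of the gain in all parameters at once.

> **Theorem 1.2** (The gain in $\ell_p$). *Let $X=\ell_p^d$ with $2\le d\le\infty$ and $1<p<\infty$, and let $\alpha>1$. Put $p^*=\max\{p,\frac p{p-1}\}$ and $\psi=\ln(2\min\{\alpha,p^*\})/p^*$. There are absolute constants $c,C>0$ with*
> $$c\,\psi\le g_X(\alpha)\le C\,\psi .$$
> *Moreover, on any sorted $\alpha$-reachable graph, after $j+m$ steps of beam search of width $L\ge j$ from a node $s$,*
> $$D(b_j,q)\le\frac{\alpha+1-c\psi}{\alpha-1}\,D(a_j,q)+\alpha^{-m}D(s,q).$$

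> **Theorem 1.3** (No gain). *For every $\alpha>1$, the gain is zero for $\ell_1^d$ and $\ell_\infty^d$ with $d\ge2$, for Hamming and Jaccard distance on the finite subsets of $\mathbb N$, and for angular distance on the unit sphere of $\mathbb R^d$ with $d\ge 2$.*

All our lower bounds on the ratio hold for the graph that slow preprocessing actually builds, on distinct points and for every prescribed beam width.

Theorem 1.1 is related to Schoenberg's (1952) theorem that a norm satisfying Ptolemy's inequality for *all* quadruples is Euclidean. Our proof may test only quadruples near one fixed shape. Other characterizations by a single numerical value are known, for the modulus of convexity (Alonso & Benítez, 1988) and the James constant (Komuro et al., 2016).

## 2. Preliminaries

**Notation.** Normed spaces are real, $|\cdot|$ is the Euclidean norm, and $\rho_0=\frac\alpha{\alpha-1}$. A unit functional $f$ *norms* $x$ if $f(x)=\|x\|$. The constants $c,C$ may change from line to line. They depend only on $\alpha$ in Section 3.2 and Appendix B, and are absolute in Section 3.3 and Appendix C.

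### 2.1. DiskANN Algorithm Overview

Slow preprocessing chooses the out-neighbors of $v$ from all other points. It repeatedly keeps the remaining candidate $t$ nearest to $v$, and discards each candidate $a$ with $\alpha D(t,a)\le D(v,a)$. We call the result the *DiskANN graph*.

Beam search of width $L\le|P|$ first visits a start node $s$. It maintains a list of the $L$ visited points closest to $q$. One *step* expands the closest unexpanded point of the list by visiting its out-neighbors. The search ends when the whole list has been expanded, and its state is regarded as constant from then on. At any time, $b_j$ is the $j$th closest visited point.

### 2.2. Overview of Gollapudi et al. (2025)

**Definition 2.1.** A triple $(v,t,a)$ with $v\ne a$ is *sorted* if $D(v,t)\le D(v,a)$ and $\alpha D(t,a)\le D(v,a)$. A graph is *sorted $\alpha$-reachable* if, for all distinct nodes $v,a$, it has an edge $(v,t)$ with $(v,t,a)$ sorted. We call $t$ a *hop* toward $a$, and allow $t=a$.

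Gollapudi et al. show that the DiskANN graph has this property. In our notation, their bounds say that $g_X\ge0$ in every metric space, and that $g_X=1$ in Euclidean spaces of dimension at least two.

## 3. Overview of Proof

We first reduce both upper and lower bounds to statements about four points. We then study those statements for general norms and for $\ell_p$. Full proofs are in the appendices.

### 3.1. From Four Points to Beam Search

**Lemma 3.1** (One-hop lemma). *Let $0<\theta<1$ and $\rho\ge1$. Suppose that all sorted triples and all $q$ satisfy*

$$D(t,q)\le\theta D(v,q)+(1-\theta)\rho D(a,q).\tag{1}$$

*Then on any sorted $\alpha$-reachable graph, for $j\le L$, we have $D(b_j,q)\le\rho D(a_j,q)+\theta^mD(s,q)$ after $j+m$ steps. In particular, $\rho_X(\alpha)\le\rho$.*

For example, suppose that $X$ satisfies Ptolemy's inequality up to a factor $\Lambda$:

$$D(v,a)D(t,q)\le\Lambda\big[D(t,a)D(v,q)+D(v,t)D(a,q)\big].$$

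For a sorted triple, division by $D(v,a)$ gives

$$D(t,q)\le\Lambda\big[D(v,q)/\alpha+D(a,q)\big].\tag{2}$$

With $\Lambda=1$ this recovers the ratio $\rho_0$ without a semidefinite program. It also extends that guarantee to CAT(0) spaces such as hyperbolic space, which satisfy Ptolemy's inequality (Buckley et al., 2009). Hetland (2009) used the inequality for a different kind of similarity index.

Lower bounds come from the following configurations.

**Definition 3.2** (Trap). A *trap* is a quadruple $(v,t,a,q)$ with

$$D(v,t)\le D(v,a),\qquad\alpha D(t,a)<D(v,a),\qquad D(q,v)<D(q,t).$$

Its *value* is $D(q,t)/D(q,a)$.

**Lemma 3.3** (Trap lemma). *Suppose a normed space $X$ contains a trap of value greater than $\rho\ge1$. For all $k\le L$ there are $L+k+1$ distinct points and a query $q$ such that width-$L$ search on their DiskANN graph, from any of $L$ start nodes, ends with $D(b_j,q)>\rho D(a_j,q)$ for all $j\le k$. Hence $\rho_X(\alpha)$ is at least the value of every trap.*

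### 3.2. Rigidity of the Euclidean Ratio

Define $\beta\in(0,\pi/6)$ by $\sin\beta=\frac1{2\alpha}$. Place $t,a,q,v$ on the unit circle of $\mathbb R^2\subset\mathbb R^3$ at the angles $-2\beta,\ 2\beta,\ \frac\pi2-\beta,\ \pi$. Then

$$|va|=|vt|=\alpha|at|,\qquad|qv|=|qt|=\rho_0|qa|,$$

where the last equality follows from Ptolemy's theorem. Up to similarity, this *base quadrilateral* is the tight example of Gollapudi et al. (2025, Lemma A.1).

Each of its six segments $e$ is parallel to the unit vector $u_e$ at angle $\omega_e+\pi/2$. We also give each segment a weight $\sigma_e$:

| $e$ | $at$ | $qt$ | $qa$ | $vt$ | $va$ | $qv$ |
|---|---|---|---|---|---|---|
| $\omega_e$ | $0$ | $\frac\pi4-\frac{3\beta}2$ | $\frac\pi4+\frac\beta2$ | $\frac\pi2-\beta$ | $\frac\pi2+\beta$ | $\frac{3\pi}4-\frac\beta2$ |
| $\sigma_e$ | $-\frac1\alpha$ | $1$ | $-\frac1{\rho_0}$ | $-\frac1{\rho_0}$ | $1$ | $-\frac1\alpha$ |

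The angles increase strictly within $[0,\pi)$, so no two segments are parallel. For a function $\varphi$ on the sphere $S^2$ and a rotation $Q\in SO(3)$, set

$$\mathcal F\varphi(Q)=\sum_e\sigma_e\,\varphi(Qu_e).$$

This measures, to first order, how the rotated example responds to a change of norm.

**Lemma 3.4** (Perturbation lemma). *Let $\eta>0$ be sufficiently small in terms of $\alpha$. Let $N$ be a norm on $\mathbb R^3$ with $|z|\le N(z)\le e^\eta|z|$, and put $\varphi=\ln N$ on $S^2$. For every $Q$, the space $(\mathbb R^3,N)$ has a trap of value at least $\rho_0\exp\big(\rho_0\mathcal F\varphi(Q)-C\eta^{3/2}\big)$.*

The main step is to show that some rotation detects every perturbation other than a quadratic form. Let $\Pi$ be the $L^2(S^2)$ projection onto restrictions of quadratic forms.

**Lemma 3.5** (Detection lemma). *Every even continuous $\varphi:S^2\to\mathbb R$ satisfies*
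$$\|\varphi-\Pi\varphi\|_\infty\le C\max_Q\mathcal F\varphi(Q).$$

The right side has no absolute value, so the rotation we find makes the ratio *worse*. Together, the two lemmas handle subspaces that are slightly non-Euclidean. In high dimension, Dvoretzky's theorem supplies an almost Euclidean subspace. Moving it continuously toward a non-Euclidean one produces a subspace to which the lemmas apply.

### 3.3. The Gain in ℓ_p

If sorting gains little, two triangle inequalities must be almost tight. This forces a triangular pattern of the kind used by James (1964).

**Lemma 3.6.** *Let $0<\gamma\le1$. Suppose that (1) fails in a normed space for $\theta=1/\alpha$ and $\rho=\frac{\alpha+1-\gamma/2}{\alpha-1}$. Then there are unit vectors $z,w$ and unit functionals $f,h$ with*

$$h(z)\ge1-\gamma/\alpha,\qquad f(z)\ge1-\gamma,\qquad h(w)\ge1-\gamma,\qquad f(w)\le0.\tag{3}$$

**Lemma 3.7.** *In $\ell_p^d$ with $1<p<\infty$, condition (3) implies $\gamma\ge c\psi$.*

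Uniform convexity gives $\gamma\ge c/p^*$. The additional logarithm comes from the stronger first inequality in (3). Planar examples show that the result has the right order.

**Lemma 3.8.** *For $1<p<\infty$ and $\alpha>1$, there are $v,t,a,q\in\ell_p^2$ with $D(v,a)=D(v,t)=\alpha$, $D(a,t)=1$, $D(q,v)<D(q,t)$ and*
$$\frac{D(q,t)}{D(q,a)}\ge\frac{\alpha+1-C\psi}{\alpha-1}.$$

## 4. Conclusion

Among norms of sufficiently high dimension, the ratio $\frac\alpha{\alpha-1}$ is the best possible for beam search on sorted $\alpha$-reachable graphs, and it characterizes Euclidean space. Sorting still helps in every $\ell_p$ with $1<p<\infty$, and its benefit vanishes at both ends of that range.

We have not made $d_0(\alpha)$ explicit, and we do not know whether Theorem 1.1 holds in every dimension $d\ge3$. The proof covers any space with one sufficiently nearly Euclidean three-dimensional subspace. Our results do not address the degree-capped fast-preprocessing variant.

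## A. From Four Points to Beam Search

### A.1. Proof for Lemma 3.1

Put $T_i=\rho D(a_j,q)+\theta^iD(s,q)$. We first show, by the recurrence of Indyk & Xu, that after $i$ steps some visited point is within $T_i$ of $q$. This holds for $i=0$. Among the closest points visited in the first $i$ steps, some point $v$ has been expanded by the end of step $i+1$. If $v=a_1$, we are done. Otherwise its hop $t$ toward $a_1$ has been visited, and (1) gives $D(t,q)\le T_{i+1}$.

Let $B$ be the closed ball of radius $T_m$ about $q$. It contains $a_1,\dots,a_j$, and by (1) a hop from $B$ toward any of these points stays in $B$.

Consider a time after $m$ steps at which fewer than $j$ points of $B$ have been visited. All of them are in the list, and some $a_i$ with $i\le j$ is unvisited. Follow hops from a visited point of $B$ to $a_i$. The predecessor of the first unvisited point on this path is visited, unexpanded and in $B$. So the search continues, and its next step expands a point of $B$. Within $j$ further steps, therefore, $j$ points of $B$ have been visited. Letting $m\to\infty$ gives $\rho_X(\alpha)\le\rho$. ∎

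### A.2. Proof for Lemma 3.3

Slide $q$ along the segment toward $a$. Since $D(a,t)<D(a,v)$, it reaches a first point $q^*\ne a$ equidistant from $v$ and $t$. Sliding by $x$ reduces $D(q,a)$ by $x$ and $D(q,t)$ by at most $x$, so their ratio stays at least its initial value. Stop just before $q^*$, and then move $a$ slightly along the ray from $v$ through $a$. This gives

$$D(v,t)<D(v,a),\qquad\alpha D(t,a)<D(v,a),\qquad\rho D(q,a)<D(q,v)<D(q,t).\tag{4}$$

We now fill the beam with a cluster, as in Gollapudi et al. (2025) and Al-Jazzazi et al. (2025). Replace $v$ by a set $V$ of $L$ points very close to it, and $a$ by a set $A$ of $k$ points very close to it. Let $P=V\cup\{t\}\cup A$.

A point of $V$ considers the rest of $V$ first. None of these prunes $t$, because $\alpha>1$. It then keeps $t$, which prunes all of $A$ by (4). Thus every edge from $V$ ends in $V\cup\{t\}$. Hops from one point of $V$ toward another stay in $V$, so $V$ is strongly connected.

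Start anywhere in $V$. Points of $V$ are closer to $q$ than $t$ is. Until all of $V$ has been visited, the list contains an unexpanded point of $V$, which takes priority over $t$. Afterwards $V$ fills the list. Hence $t$ is never expanded and $b_1,\dots,b_k\in V$. The last part of (4) gives the ratio. ∎

## B. Rigidity of the Euclidean Ratio

### B.1. Proof for Lemma 3.4

The norm need not be smooth, but convexity gives enough regularity. Let $x,y\in S^2$, and let $f$ norm $x$ with respect to $N$. Write $f=N(x)x+f^\perp$ with $f^\perp\perp x$. Since $|f|\le e^\eta$ and $N(x)\ge1$, we have $|f^\perp|\le C\sqrt\eta$. Therefore

$$N(y)\ge f\cdot y\ge N(x)\big(1-\tfrac12|x-y|^2\big)-C\sqrt\eta\,|x-y|.$$

Exchanging $x$ and $y$, we conclude that

$$|\varphi(x)-\varphi(y)|\le C\big(\sqrt\eta\,|x-y|+|x-y|^2\big).\tag{5}$$

Rotate the base quadrilateral by $Q$. For a number $0<\zeta\le\eta$ to be chosen, set

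$$\lambda_e=\begin{cases}-\varphi(Qu_e)+\zeta,&e\in\{va,qt\},\\-\varphi(Qu_e),&e\in\{at,vt,qv\}.\end{cases}$$

The triangles $vta$ and $vtq$ are nondegenerate. We can therefore move the four points by $O(\eta)$ within their plane so that each of these five Euclidean lengths is multiplied by $\exp(\lambda_e)$. Define $\lambda_{qa}=O(\eta)$ by the resulting change in the sixth length.

Let $\nu_e$ be the logarithm of the ratio of the new $N$-length of $e$ to its original Euclidean length. Each segment has turned by $O(\eta)$, so (5) gives

$$|\nu_e-\lambda_e-\varphi(Qu_e)|\le C_1\eta^{3/2}\quad\text{for all six }e,\tag{6}$$

with $C_1$ independent of $\zeta$. Take $\zeta=3C_1\eta^{3/2}$, which is at most $\eta$ for small $\eta$. Then $\nu_{va}$ and $\nu_{qt}$ strictly exceed $\nu_{at},\nu_{vt}$ and $\nu_{qv}$, so the new quadruple is a trap for $N$. All five of these numbers are $O(\eta^{3/2})$.

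It remains to find $\nu_{qa}$. The function

$$\frac{|at||qv|+|vt||qa|}{|va||qt|}$$

of the four points is smooth near the rotated base quadrilateral. By Ptolemy's inequality it attains its minimum $1$ there, so its new value is $1+O(\eta^2)$. Expansion in the $\lambda_e$ shows that the same value is $1-\sum_e\sigma_e\lambda_e+O(\eta^2)$. Hence $\sum_e\sigma_e\lambda_e=O(\eta^2)$. Summing (6) with the weights $\sigma_e$ now gives

$$-\nu_{qa}/\rho_0=\mathcal F\varphi(Q)+O(\eta^{3/2}).$$

The trap has value $\rho_0\exp(\nu_{qt}-\nu_{qa})$, which proves the lemma. ∎

### B.2. Proof for Lemma 3.5

We use spherical harmonics, a standard tool for stability estimates in convex geometry. Give $S^2$ its uniform probability measure. Let $\varphi_n$ be the degree-$n$ component of $\varphi$, and let $A_\omega\varphi(x)$ be the average of $\varphi$ over the circle at angle $\omega$ from $x$. We need four classical facts (Groemer, 1996; Szegő, 1975).

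1. $A_\omega$ multiplies degree-$n$ harmonics by the Legendre polynomial $P_n(\cos\omega)$.
2. $P_n(\cos\omega)=\sum_{j=0}^nc_jc_{n-j}e^{i(n-2j)\omega}$, where $c_j=4^{-j}\binom{2j}j>0$.
3. $|P_n(\cos\omega)|\le(n\sin\omega)^{-1/2}$ for $n\ge1$ and $0<\omega<\pi$.
4. $\|\varphi_n\|_\infty\le\sqrt{2n+1}\,\|\varphi_n\|_2$.

**Step 1: three Fourier coefficients.** Put $\hat\sigma(n)=\sum_e\sigma_e\exp(in\omega_e)$. The pairs $\{va,qt\}$, $\{vt,qa\}$ and $\{at,qv\}$ have the same angle sum. Since $1/\alpha=2\sin\beta$, it follows that $|\hat\sigma(2k)|=2|S_k|$, where

$$S_k=\cos k\big(\tfrac\pi4+\tfrac{5\beta}2\big)-(1-2\sin\beta)\cos k\big(\tfrac\pi4-\tfrac{3\beta}2\big)-2\sin\beta\,\cos k\big(\tfrac{3\pi}4-\tfrac\beta2\big).$$

Clearly $S_0=0$. The sum-to-product formulas give

$$S_1=(-2\sin2\beta+4\sin\beta\cos\beta)\sin\big(\tfrac\pi4+\tfrac\beta2\big)=0,$$

$$S_2=-\sin5\beta-\sin3\beta+2\sin\beta\,(\sin3\beta+\sin\beta)=4\sin2\beta\cos\beta\,(\sin\beta-\cos2\beta).$$

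Because $\sin\beta<\frac12<\cos2\beta$, we have $S_2\neq0$ for every $\alpha>1$.

**Step 2: an $L^2$ bound.** For a uniformly random rotation, facts 1 and 2 give $\mathbb E(\mathcal F\varphi)^2=\sum_n\mu_n\|\varphi_n\|_2^2$, where

$$\mu_n=\sum_{e,e'}\sigma_e\sigma_{e'}P_n\big(\cos(\omega_e-\omega_{e'})\big)=\sum_{j=0}^nc_jc_{n-j}|\hat\sigma(n-2j)|^2.$$

By Step 1, $\mu_0=\mu_2=0$. So $\mathcal F$ annihilates $\Pi\varphi=\varphi_0+\varphi_2$, and we may assume $\Pi\varphi=0$. Only even degrees $n\ge4$ remain. For these $\mu_n>0$, since the last sum contains $|\hat\sigma(4)|^2$. No two segments are parallel, so fact 3 gives $\mu_n\to\sum_e\sigma_e^2>0$. Thus these $\mu_n$ are bounded away from zero.

Let $M=\max_Q\mathcal F\varphi(Q)$. As $\mathbb E\,\mathcal F\varphi=0$, we have $M\ge0$ and $\mathbb E|\mathcal F\varphi|\le2M$. Also $|\mathcal F\varphi|\le4\|\varphi\|_\infty$. Therefore

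$$\|\varphi\|_2^2\le C\,\mathbb E(\mathcal F\varphi)^2\le CM\|\varphi\|_\infty.\tag{7}$$

**Step 3: a uniform bound.** Let $A=\sum_{e\ne e'}A_{|\omega_e-\omega_{e'}|}$. Fix $x\in S^2$ and a segment $e$. Averaging $\mathcal F\varphi(Q)\le M$ over the rotations with $Qu_e=x$ gives

$$\sigma_e\varphi(x)\le M+(A|\varphi|)(x).$$

The choices $e=va$ and $e=at$ have weights of opposite signs, so together they yield $|\varphi|\le\alpha M+\alpha A|\varphi|$. The operator $A$ preserves positivity, and iteration gives

$$|\varphi|\le CM+\alpha^3A^3|\varphi|.$$

By fact 3, the multipliers of $A^3$ are $O((n+1)^{-3/2})$. By fact 4 and Cauchy–Schwarz, every continuous $\chi$ then satisfies

$$\|A^3\chi\|_\infty\le C\sum_n\frac{\|\chi_n\|_2}{n+1}\le C\|\chi\|_2.$$

Take $\chi=|\varphi|$ and use (7). We obtain $\|\varphi\|_\infty\le CM+C\sqrt{M\|\varphi\|_\infty}$, and hence $\|\varphi\|_\infty\le CM$. ∎

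### B.3. Proof for Theorem 1.1

**Upper bound.** Any four points lie in a translate of a three-dimensional subspace, so (2) holds with $\Lambda=e^{2\eta(X)}$. If $\Lambda\le\frac{\alpha+1}2$, Lemma 3.1 with $\theta=\Lambda/\alpha$ gives

$$\rho_X\le\frac{\Lambda\alpha}{\alpha-\Lambda}\le\rho_0+C\eta(X).$$

Otherwise $\eta(X)\ge c$, and the general bound $\rho_X\le\frac{\alpha+1}{\alpha-1}$ suffices.

**Lower bound from a nearly Euclidean subspace.** Put $\Gamma=\ln(\rho_X/\rho_0)$. Let $E\subseteq X$ be three-dimensional, with $\eta=\eta(E)$ positive and small. Choose coordinates in which its norm satisfies $|z|\le N(z)\le e^\eta|z|$, and let $\varphi=\ln N$. Lemmas 3.3–3.5 give

$$\Gamma\ge c\,\|\varphi-\Pi\varphi\|_\infty-C\eta^{3/2}.$$

The quadratic form $B=\Pi\varphi$ is $O(\eta)$ on $S^2$. So $N'(z)=(|z|^2+2B(z))^{1/2}$ is a Euclidean norm, and $\ln N'=B+O(\eta^2)$ on $S^2$. By the minimality of $\eta(E)$,

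$$\eta\le2\|\ln N-\ln N'\|_\infty\le2\|\varphi-\Pi\varphi\|_\infty+C\eta^2.$$

Thus $\Gamma\ge c\eta-C\eta^{3/2}$. Consequently there is $\eta_0=\eta_0(\alpha)>0$ such that

$$0<\eta(E)\le\eta_0\quad\Longrightarrow\quad\Gamma\ge c\,\eta(E).\tag{8}$$

**Lower bound in general.** If $\eta(X)=0$, then $X$ is Euclidean and $\rho_X=\rho_0$. Otherwise let $E$ be any three-dimensional subspace with $\eta(E)>0$. If $\eta(E)\le\eta_0$, then (8) applies directly.

Suppose that $\eta(E)>\eta_0$. By Dvoretzky's theorem (1961), there is $d_0$ such that every normed space of dimension at least $d_0$ has a three-dimensional subspace $E_0$ with $\eta(E_0)\le\eta_0$. The three-dimensional subspaces of $E_0+E$ form a connected set on which $\eta$ is continuous. One of them therefore has $\eta=\eta_0$, and (8) gives $\Gamma\ge c\eta_0$. John's theorem (1948) gives $\eta(E)\le\ln\sqrt3<1$, so $\Gamma\ge c\eta_0\,\eta(E)$.

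Taking the supremum over $E$, we get $\rho_X-\rho_0\ge\Gamma\ge c\,\eta(X)$. ∎

## C. The Gain in ℓ_p and Other Metrics

### C.1. Proof for Lemma 3.6

Failure of (1) means that

$$\alpha D(t,q)>D(v,q)+(\alpha+1-\gamma/2)D(a,q)$$

for some sorted triple. This forces $q\ne a$, so normalize $a=0$ and $\|q\|=1$. The triangle inequality then gives $\|t\|>\frac{1-\gamma/2}\alpha\ge\frac1{2\alpha}$. Define the nonnegative defects

$$x=\|v-q\|+1-\|v\|,\qquad y=1+\|t\|-\|q-t\|.$$

Since $\alpha\|t\|\le\|v\|$, we have $x+\alpha y<\gamma/2$.

Let $z=q$ and $w=-t/\|t\|$. Let $f$ norm $v$, and let $h$ norm $q-t$. Then $f(z)\ge\|v\|-\|v-q\|=1-x$. Sorting gives $f(t)\ge\|v\|-\|v-t\|\ge0$, so $f(w)\le0$. Finally,

$$(1-h(z))+\|t\|(1-h(w))=y<\frac\gamma{2\alpha}.$$

Both terms on the left are nonnegative, which gives the two bounds on $h$. ∎

### C.2. Proof for Lemma 3.7

Condition (3) is preserved when we pass to the dual space and exchange $(z,w)$ with $(h,f)$. So assume $p\ge2$. Put $p'=\frac p{p-1}\le2$ and $K=\min\{\alpha,p\}$. Since $\psi\le1$, we may also assume $\gamma\le\frac12$.

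Unit vectors of $\ell_{p'}$ satisfy $\|f+h\|^2+(p'-1)\|f-h\|^2\le4$ (Ball et al., 1994). Evaluation at $z$ and $w$ shows that $\|f+h\|\ge2-2\gamma$ and $\|f-h\|\ge\frac12$. Hence $\gamma\ge\frac1{32p}$, which settles the case of bounded $K$.

Now let $K$ be large. We may assume $\gamma\le(\ln K)/p\le(\ln K)/K$. Below, $o(1)$ refers to $K\to\infty$, uniformly in everything else. For a set $S$ of coordinates, write

$$F(S)=\sum_{i\in S}|f_i|^{p'},\qquad H(S)=\sum_{i\in S}|h_i|^{p'},\qquad Z(S)=\sum_{i\in S}|z_i|^p.$$

Put $\lambda=K^{-1/3}$ and $T=\{i:|h_i|<\lambda|f_i|\}$. Split the other coordinates into $S$, where $f_ih_i>0$, and $U$, where $f_ih_i\le0$. We will show that $T$ carries a constant share of $f$ but very little of $z$.

**The set $U$.** Hölder's inequality gives $1-\gamma\le f(z)\le(1-F\{i:f_iz_i\le0\})^{1/p'}$. Therefore $F\{i:f_iz_i\le0\}\le2\gamma$, and likewise $H\{i:h_iz_i\le0\}\le2\gamma$. Each $i\in U$ lies in one of these two sets and satisfies $|f_i|^{p'}\le\lambda^{-2}|h_i|^{p'}$. So $F(U)\le4\gamma/\lambda^2=o(1)$.

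**The set $S$.** Since $(A-B)^{p'}\le A^{p'}-B^{p'}$ for $A\ge B\ge0$,

$$\|h-\lambda f\mathbf 1_S\|\le(1-\lambda^{p'}F(S))^{1/p'}\le1-\tfrac12\lambda^{p'}F(S).$$

Evaluate at $w$. As $p\ge K$ implies $\lambda^{p'-1}=1-o(1)$, we obtain

$$\sum_{i\in S}f_iw_i\ge\tfrac12\lambda^{p'-1}F(S)-\gamma/\lambda=\tfrac12F(S)-o(1).$$

The remaining coordinates contribute at least $-\sqrt{1-F(S)}$ to $f(w)\le0$. Hence $\frac12F(S)\le\sqrt{1-F(S)}+o(1)$. For large $K$ this gives $F(S)\le0.85$, and so $F(T)\ge\frac1{10}$.

**The set $T$.** Define $Y(A,B)=A/p'+B/p-A^{1/p'}B^{1/p}$. Hölder's inequality on $T$ and Young's inequality off $T$ give

$$Y(H(T),Z(T))\le1-h(z)\le\gamma/\alpha,\qquad Y(F(T),Z(T))\le1-f(z)\le\gamma.\tag{9}$$

We have $Y(A,B)\ge(\sqrt A-\sqrt B)^2/p$, by weighted AM–GM applied to $A^{1-2/p}(\sqrt{AB})^{2/p}$ (Kittaneh & Manasrah, 2010). Also $H(T)\le\lambda$. The first part of (9) thus yields

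$$\sqrt{Z(T)}\le\sqrt\lambda+\sqrt{(\ln K)/K}\le2\sqrt\lambda.$$

So $Z(T)/F(T)\le40\lambda$. The second part of (9) now gives

$$\gamma\ge\frac1{10}\Big(1-\frac1p-(40\lambda)^{1/p}\Big)=\Big(\frac1{30}-o(1)\Big)\frac{\ln K}p.\qquad∎$$

### C.3. Proof for Lemma 3.8

We use one of two triangles. In each, $b>0$ is determined by $D(v,a)=\alpha$.

- For $p\ge2$, take $a=(0,\frac12)$, $t=(0,-\frac12)$ and $v=(b,0)$.
- For $p<2$, take $a=(0,0)$, $t=(-\tau,-\tau)$ and $v=(b,-b-\tau)$, where $\tau=2^{-1/p}$. In this case write $\kappa=p-1\le2/p^*$.

Both satisfy $D(a,t)=1$ and $D(v,t)=\alpha$. We need a query with $D(q,v)<D(q,t)$ and

$$W:=(\alpha-1)\Big(\frac{D(q,t)}{D(q,a)}-1\Big)\ge2-C\psi.$$

**Case 1: $\alpha\le p^*/(100\ln p^*)$.** Here $p^*>600$. Put $\epsilon=10\psi=10\ln(2\alpha)/p^*$, so that $\alpha\epsilon\le\frac1{10}$, and let

$$r=\frac{\alpha-1}{2-2\epsilon}\le\frac\alpha2-\frac25.$$

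We will find a unit vector $u$ such that $q=a+ru$ satisfies

$$D(q,v)<\alpha-(1-\epsilon)r,\qquad D(q,t)\ge1+(1-\epsilon/\alpha)r.\tag{10}$$

These inequalities imply $D(q,v)<\frac{\alpha+1}2\le D(q,t)$ and $W\ge2-3\epsilon$.

*For $p\ge2$,* choose positive $u_1,u_2$ with $u_1^p=\frac1{2\alpha}$ and $u_2^p=1-\frac1{2\alpha}$. Then $u_1\ge1-\frac{\ln2\alpha}p$ and $u_2\ge1-\frac1{\alpha p}$. The bound $D(q,t)\ge1+ru_2$ gives the second inequality of (10).

For the first, note that $b=(\alpha^p-2^{-p})^{1/p}\ge\alpha-\frac1{10}$. Along the segment from $a$ to $q$, the absolute coordinates of the vector to $v$ therefore satisfy $z_1\ge\frac\alpha2+\frac3{10}$ and $z_2\le\frac\alpha2+\frac1{10}$. Hence

$$(z_2/z_1)^{p-1}\le e^{-(p-1)/(4\alpha)}\le1/p.$$

So the partial derivative of $\|(z_1,z_2)\|_p$ in $z_1$ is at least $1-1/p$, and that in $z_2$ is at most $1/p$. The distance to $v$ decreases at rate at least $u_1(1-1/p)-1/p>1-\epsilon$, as required.

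*For $p<2$,* choose $u=(1,0)$. From $\tau\le0.51$ and $2b+\tau\ge\alpha$ we get $r\le b$ and $\tau\le3b$. For $x,y>0$,

$$\partial_x\|(x,y)\|_p\ge\Big(\frac x{x+y}\Big)^\kappa\ge1-\kappa\ln(1+y/x).$$

Integration gives

$$D(q,v)\le\alpha-r+\kappa\int_{b-r}^b\ln\frac{5b}x\,dx\le\alpha-r+(1+\ln5)\kappa r<\alpha-(1-\epsilon)r,$$

$$D(q,t)\ge1+r-\kappa\int_0^r\frac\tau{\tau+x}\,dx\ge1+r-\kappa\ln(1+r).$$

Finally, $\ln(1+r)\le4r\ln(2\alpha)/\alpha$. This follows from $\ln(1+r)\le r$ if $\alpha\le2$, and from $\alpha/4\le r\le\alpha$ otherwise. Thus $\kappa\ln(1+r)\le\epsilon r/\alpha$, which proves (10).

**Case 2: $\alpha>p^*/(100\ln p^*)$.** Both $1/\alpha$ and $(\ln p^*)/p^*$ are now $O(\psi)$. Put $\lambda=1/p^*$.

*For $p\ge2$,* take $u=(\lambda^{1/p},(1-\lambda)^{1/p})$, $r=\alpha/(2u_1)$ and $q=a+ru$. The first coordinate of $q$ is $\alpha/2\ge b/2$, so a coordinatewise comparison gives $D(q,v)<D(q,t)$. Convexity gives

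$$D(q,t)=\|ru+(0,1)\|_p\ge r+u_2^{p-1}\ge r+1-\lambda.$$

Therefore $W\ge2(1-1/\alpha)\lambda^{1/p}(1-\lambda)\ge2-C\psi$.

*For $p<2$,* take $r=b/(1-\lambda)$ and $q=(r,\lambda r)$. Then $q-v=(\lambda r,r+\tau)$ and $q-t=(r+\tau,\lambda r+\tau)$, so $D(q,v)<D(q,t)$. Convexity gives

$$\frac{D(q,t)}{D(q,a)}-1\ge\frac{\tau(1+\lambda^\kappa)}{r(1+\lambda^p)}.$$

Since $\alpha\ge\|(b,b)\|_p=b/\tau$, we conclude that

$$W\ge\Big(1-\frac1\alpha\Big)(1+\lambda^\kappa)\frac{1-\lambda}{1+\lambda}\ge2-C\psi.\qquad∎$$

### C.4. Proof for Theorem 1.2

By Lemmas 3.6 and 3.7, inequality (1) holds with $\theta=1/\alpha$ and $\rho=\frac{\alpha+1-c\psi}{\alpha-1}$ for a small absolute constant $c$. Lemma 3.1 then gives both $g_X\ge c\psi$ and the convergence bound.

For the other direction, apply Lemma 3.8 with a parameter $\alpha'>\alpha$. The resulting quadruple is a trap for $\alpha$. Apply Lemma 3.3 and let $\alpha'\downarrow\alpha$ to get $g_X\le C\psi$. ∎

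### C.5. Proof for Theorem 1.3

It suffices to give instances whose ratios approach $\frac{\alpha+1}{\alpha-1}$. Let $\xi>0$ be small.

**$\ell_\infty$ and $\ell_1$.** In $\ell_\infty^2$, fix $\alpha'>\alpha$ and take

$$a=(0,1),\quad t=(0,-1),\quad v=(2\alpha',0),\quad q=(\alpha'-1+\xi,\ \alpha'+\xi).$$

This is a trap of value $\frac{\alpha'+1+\xi}{\alpha'-1+\xi}$. Apply Lemma 3.3, and let $\xi\downarrow0$ and $\alpha'\downarrow\alpha$. The plane $\ell_1^2$ is isometric to $\ell_\infty^2$.

**Hamming and Jaccard.** The argument after (4) uses only finitely many strict inequalities between distances, so it survives rescaling and small perturbations. We may therefore give the $\ell_1^2$ instance positive integer coordinates. Encode $(x,y)$ as the set $\{2i:1\le i\le x\}\cup\{2i-1:1\le i\le y\}$. The Hamming distances between these sets equal the $\ell_1$ distances. Now add $M$ common new elements to every set, including the query. As $M\to\infty$, the Jaccard distances multiplied by $M$ converge to the same values.

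**Angular distance.** Scale a great circle to circumference $4\alpha+2$, and use the positions

$$v=0,\quad t=2\alpha+2\xi,\quad a=2\alpha+2-3\xi,\quad q=3\alpha+1+2\xi.$$

Then $D(v,t)=2\alpha+2\xi$, $D(v,a)=2\alpha+3\xi$ and $D(t,a)=2-5\xi$. The distances from $q$ to $v,t,a$ are $\alpha+1-2\xi$, $\alpha+1$ and $\alpha-1+5\xi$. So (4) holds for any $\rho<\frac{\alpha+1}{\alpha-1}$ once $\xi$ is small, and the cluster construction of Appendix A.2 applies on the circle. ∎
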